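# Minimax Rates for Multi-Instance Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-instance weak supervision, a standard model of neuro-symbolic learning in which the learner sees $k$ instances and a known function $\sigma$ of their hidden labels. Wang, Tsamoura and Roth (2023) characterized realizable learnability in this model. We determine the realizable and agnostic sample complexity for every $\sigma$, up to one logarithmic factor and constants depending on $\sigma$. Whenever learning is possible, classes of Natarajan dimension $d$ need $d/\varepsilon^{a}+\log(1/\delta)/\varepsilon^{b}$ bags in the worst case. Under realizability, $a$ and $b$ are explicit integers. They can differ, and then empirical risk minimization is polynomially suboptimal. In the agnostic setting, $a$ and $b$ are rational and need not be integers, and some tasks with realizable rate $d/\varepsilon$ cannot be learned at all. One learning rule attains all of these rates without knowing the noise level. It builds on the debiasing and offset arguments that Li, Chen, Javanmard and Mirrokni (2024) developed for label proportions.

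## 1 Introduction

A neuro-symbolic system passes the predictions of a classifier to a known program, and often only the program's output is supervised. The usual illustration is learning to recognize digits from tuples of images annotated with their sum (Manhaeve et al., 2018). Wang, Tsamoura and Roth (2023) formalized this task and identified the programs for which a perfect classifier can be learned. Their work leaves two questions unanswered. How many examples does a given program require? And when no classifier in the class is perfect, for which programs can we compete with the best one, and at what rate? We answer both.

**Problem Formulation.** Fix a label set $\mathcal Y$ of size $c\ge2$, a bag size $k\ge2$, and a known *transition* $\sigma:\mathcal Y^k\to\mathcal S$. To generate a bag, draw $(x_1,y_1),\dots,(x_k,y_k)$ independently from an unknown distribution $\mathcal D$, and reveal only
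$$(x_1,\dots,x_k,s),\qquad s=\sigma(y_1,\dots,y_k).$$
Let $\mathcal L(f)=\Pr[f(x)\ne y]$. For a class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, let $f^\star$ minimize $\mathcal L$ over $\mathcal F$, and put $L^\star=\mathcal L(f^\star)$. We assume that the minimum is attained and make the usual measurability assumptions. As in Wang et al., a learner returns a member $\hat f$ of $\mathcal F$.

Let $n_\sigma(d,\varepsilon,\delta,L)$ be the least number of bags for which every class of Natarajan dimension at most $d$ has a learner satisfying
$$\Pr[\mathcal L(\hat f)\le L^\star+\varepsilon]\ge1-\delta\qquad\text{for every }\mathcal D\text{ with }L^\star\le L.$$
The realizable setting is $L=0$, and the agnostic setting is $L=1$.

We assume throughout that $\sigma$ is *unambiguous*, meaning that the values $\sigma(a,\dots,a)$ for $a\in\mathcal Y$ are distinct. Otherwise even the label of a single point cannot be learned.

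**Notation.** The constant $C$ and the symbols $\lesssim,\gtrsim,\asymp$ depend only on $\sigma$, including $c$ and $k$. We write $\tilde O(x)$ for $O(x\log x)$, and $\tilde\Theta(x)$ for a quantity between $\Omega(x)$ and $\tilde O(x)$. Sample complexity statements assume $d\ge1$, $\delta\le1/8$ and $\varepsilon\le\varepsilon_0(\sigma)$.

The Hellinger distance is given by $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use $\frac12\|P-Q\|_1\le H$, $H^2\le\|P-Q\|_1$, and the Cauchy–Schwarz bound
$$\textstyle\sum|Z|\,|P-Q|\le H(P,Q)\sqrt{2\mathbb E_PZ^2+2\mathbb E_QZ^2}.\tag{1}$$

### 1.1 Our Contributions

**Suboptimality of Partial Risk Minimization (Section 2):** We attach two integers $1\le\ell\le m\le k$ to each transition. The standard rule, which matches as many weak labels as possible, can require $d/\varepsilon^m$ bags.

**Optimal Realizable Rates (Section 3.1):** For every transition,
$$n_\sigma(d,\varepsilon,\delta,0)=\tilde\Theta\left(\frac d{\varepsilon^{\ell}}+\frac{\log(1/\delta)}{\varepsilon^{m}}\right).$$
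There are transitions with $\ell=2$ and $m=k$.

**Optimistic and Agnostic Rates (Section 3.2):** Two finite-dimensional optimization problems govern the sample complexity at every noise level. They yield a necessary and sufficient condition for agnostic learnability, together with the optimal agnostic exponents.

**Lower Bounds and Examples (Sections 4 and 5):** We prove the matching lower bounds and compute the rates for five transitions. Label noise costs nothing for the maximum, raises the exponent from $1$ to $2k$ for parity, and makes addition modulo 3 unlearnable.

### 1.2 Related Work

**Multi-Instance Weak Supervision.** The closest work is Wang et al. (2023). Under realizability, they show that unambiguity characterizes learnability and prove a bound of order $d/\varepsilon^k$, up to logarithms. Stronger sensitivity conditions on $\sigma$ lower the exponent, down to $1$. These guarantees cover every empirical minimizer, so by Proposition 1 they cannot go below $d/\varepsilon^m$. Their bounds for surrogate losses do not control excess classification risk.

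Tsamoura et al. (2025) use the polynomial dependence of the weak-label risk on the confusion matrix to bound class-specific errors. Identifiability is studied by Zhang et al. (2020), Marconato et al. (2023), and He and Li (2025). The Boolean OR gives multiple-instance learning with independent instances (Blum and Kalai, 1998). We know of no earlier minimax rates or agnostic characterization for general transitions.

**Label Proportions.** For sums of binary labels, see Busa-Fekete et al. (2023, 2025) and Li et al. (2024). We take two ideas from Li et al.

- Independence within a bag makes the mean of a bag statistic a polynomial in a few instance-level quantities. One should solve this relation for the instance loss, since minimizing the bag statistic itself can fail.
- The *offset* between two losses can be easier to determine than either loss.

Their realizable proof also identifies the target up to complementation before resolving that ambiguity. Our two stages follow this outline.

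**Other Tools.** Our moduli are modeled on those of Donoho and Liu (1991). Selection by tournament is classical (Devroye and Lugosi, 2001), and the two-step argument we use appears in Ajtai et al. (2016). The separation between learning a partition and naming its parts goes back at least to Castelli and Cover (1995).

## 2 Empirical Partial Risk Minimization

### 2.1 Two Orders of a Transition

Suppose that most instances have label $z$, and that we must distinguish labels $a\ne b$ on the rest. We allow $z\in\{a,b\}$. Write $a^Az^{A^c}$ for the vector equal to $a$ on $A\subseteq[k]$ and to $z$ elsewhere. Define
$$\begin{aligned}
\ell(a,b,z)&=\min\{|A|:\sigma\text{ is not constant on }\{a,b\}^A\times\{z\}^{A^c}\},\\
m(a,b,z)&=\min\{|A|:\sigma(a^Az^{A^c})\ne\sigma(b^Az^{A^c})\}.
\end{aligned}$$
The *local order* $\ell$ and the *global order* $m$ are the maxima of these quantities over $(a,b,z)$. Unambiguity gives $1\le\ell\le m\le k$.

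The local order counts the rare instances needed to notice that one of them was relabeled. The global order counts those needed to notice that all of them were.

For example, take $\mathcal Y=\{-1,0,1\}$ and the *signed product*
$$\sigma_\pm(y)=\big(y_1y_2,\ y_1|y_2\cdots y_k|\big).$$
If $z\ne0$, then $A=\{1\}$ works in both definitions. If $z=0$, then $\ell(a,b,0)=2$ for every pair, while $m(1,-1,0)=k$. Thus $\ell=2$ and $m=k$.

### 2.2 Matching Weak Labels Can Be Suboptimal

Empirical partial risk minimization returns any $f\in\mathcal F$ minimizing the number of bags with $\sigma(f(x_1),\dots,f(x_k))\ne s$.

**Proposition 1.** *For every transition, there are a class of Natarajan dimension at most $d$ and a realizable distribution with the following property. If $n\le d/(C\varepsilon^m)$, then with probability at least $1/2$ some empirical partial risk minimizer has loss $2\varepsilon$.*

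*Proof.* Let $(a,b,z)$ attain $m$. Give a point $x_0\notin[0,1]$ mass $1-2\varepsilon$ and label $z$. Spread the remaining mass uniformly over $[0,1]$, with label $a$.

The class contains the true labeling and one function $f_T$ for each $T\subset[0,1]$ with $|T|<d$. The function $f_T$ equals $z$ at $x_0$, $a$ on $T$, and $b$ elsewhere. This class has Natarajan dimension at most $d$.

Call a bag crowded if it has at least $m$ points in $[0,1]$. Let $T$ consist of the points of $[0,1]$ that occur in crowded bags. Since $\mathbb E|T|\le nk2^k(2\varepsilon)^m\le d/2$, we have $|T|<d$ with probability at least $1/2$.

On crowded bags, $f_T$ predicts every label correctly. On each other bag, it almost surely predicts $b$ at every point of $[0,1]$, which leaves $\sigma$ unchanged by the definition of $m$. So $f_T$ matches all weak labels and has loss $2\varepsilon$. ∎

## 3 Prune-and-Compare Learning Rule

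A *table* is a distribution $\mu$ on triples $(u,v,y)\in\mathcal Y^3$, representing two predictions and a true label. Its errors and its offset are
$$e_1(\mu)=\mu(u\ne y),\qquad e_2(\mu)=\mu(v\ne y),\qquad\Gamma(\mu)=e_2(\mu)-e_1(\mu).$$
Classifiers $f,g$ induce the table $\mu_{f,g}$, the law of $(f(x),g(x),y)$. Its offset is $\mathcal L(g)-\mathcal L(f)$.

Tables are not observable. If we apply a pair of classifiers at each position of a bag, we observe only the *view* $((u_j,v_j)_{j\le k},s)$. We say that position $j$ *displays* $(u_j,v_j)$. By independence, the law of the view is a known multilinear function of the $k$ tables.

Let $Q(\mu)$ be this law when all positions have table $\mu$. Let $Q_A(\mu,\nu)$ be the hybrid law in which positions in $A$ have table $\nu$ and the others have table $\mu$. Define
$$H_{\rm hyb}(\mu,\nu)=\max_{A,A'\subseteq[k]}H\big(Q_A(\mu,\nu),Q_{A'}(\mu,\nu)\big).$$

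**Lemma 1.** *Draw $n\ge2$ bags. With probability at least $1-\delta/2$, simultaneously for all choices of $k$ pairs from $\mathcal F$, the empirical and true laws of the view are within Hellinger distance*
$$r=C\sqrt{(d\log n+\log(1/\delta))/n}.$$
*For a finite class $\Lambda$, the same holds with $r'=C\sqrt{\log(|\Lambda|/\delta)/n}$.*

This is a standard uniform convergence bound, proved in Appendix D. We take $C\ge1$.

Our rule has a tolerance $\alpha>0$ and uses two independent samples of $n$ bags each.

**Pruning (first sample).** Fix a reference $f_0\in\mathcal F$. For $f,g\in\mathcal F$, let $\hat Q_A$ be the empirical law of the view that uses $(f_0,g)$ on $A$ and $(f_0,f)$ elsewhere. Call $f$ and $g$ *interchangeable* if $H(\hat Q_A,\hat Q_{A'})\le3r$ for all $A,A'$.

Let $\Lambda(f_0)$ be a maximal subset of $\mathcal F$ with no two distinct members interchangeable. It is finite, because classifiers that agree on the sample are interchangeable. Starting from an arbitrary $f_0$, prune twice:
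$$\Lambda=\Lambda(f_0)\cup\bigcup_{f_1\in\Lambda(f_0)}\Lambda(f_1).$$

**Comparison (second sample).** For $f,g\in\Lambda$, let $\hat Q_{f,g}$ be the empirical law of the view that uses $(f,g)$ at every position. Define
$$t_{f,g}=\min\{e_1(\mu):H(Q(\mu),\hat Q_{f,g})\le r',\ \Gamma(\mu)\ge\alpha\},$$
with $\min\emptyset=\infty$. This is the lowest noise level at which the data allow $f$ to beat $g$ by $\alpha$.

Form a tournament with $f\to g$ if $t_{f,g}<t_{g,f}$, orienting ties arbitrarily. Return a vertex $\hat f$ of maximum out-degree.

Pruning never estimates a loss, and it does not use $\sigma$. Its purpose is to remove $d$ from the cost of comparison. From now on we work on the events of Lemma 1 for the two samples, which hold together with probability at least $1-\delta$.

**Lemma 2 (Pruning).** *We have $\log|\Lambda|\lesssim\log n$. For all $f_1,f\in\mathcal F$, some $g\in\Lambda(f_1)$ satisfies $H_{\rm hyb}(\mu_{f_1,f},\mu_{f_1,g})\le5r$.*

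*Proof.* By maximality, $f$ is interchangeable with some $g\in\Lambda(f_1)$, possibly itself. The triangle inequality gives the bound $5r$.

For the size, note that $H_{\rm hyb}^2(\mu,\nu)\le k\|\mu-\nu\|_1$. If two tables are within $r^2/k$ in $\ell_1$, their hybrid distance is therefore at most $r$, and their classifiers are interchangeable. So the members of $\Lambda(f_1)$ occupy different cells of a grid of side $r^2/(kc^3)$ in $[0,1]^{c^3}$. Since $r^2\ge1/n$, this gives $|\Lambda(f_1)|\le(1+kc^3n)^{c^3}$. ∎

**Lemma 3 (Comparison).** *Every member of $\Lambda$ is reachable from $\hat f$ by at most two edges. If $f\to g$ and $\mathcal L(f)\ge\mathcal L(g)+\alpha$, then there are tables $\mu,\nu$ with*
$$H(Q(\mu),Q(\nu))\le2r',\qquad e_1(\mu)\le e_2(\nu)=\mathcal L(g),$$
$$\Gamma(\mu)\ge\alpha,\qquad\Gamma(\nu)=\mathcal L(g)-\mathcal L(f).$$

*Proof.* A vertex not reachable in two steps would beat $\hat f$ and all of its out-neighbors, and so would have larger out-degree.

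For the second claim, the true table $\mu_{g,f}$ shows that $t_{g,f}\le\mathcal L(g)$. Hence $t_{f,g}\le\mathcal L(g)$. Let $\mu$ attain $t_{f,g}$, and let $\nu=\mu_{f,g}$. Both $Q(\mu)$ and $Q(\nu)$ are within $r'$ of $\hat Q_{f,g}$. ∎

### 3.1 Main Result: Optimal Rates Under Realizability

**Theorem 1.** *For every transition,*
$$n_\sigma(d,\varepsilon,\delta,0)=\tilde\Theta\left(\frac d{\varepsilon^\ell}+\frac{\log(1/\delta)}{\varepsilon^m}\right).$$
*The lower bound also holds for improper learners. With the same number of bags, prune-and-compare achieves $\mathcal L(\hat f)\le CL^\star+\varepsilon$ with probability at least $1-\delta$ on every distribution.*

For the signed product at constant confidence, the optimal rate is thus $d/\varepsilon^2+1/\varepsilon^k$, whereas partial risk minimization can need $d/\varepsilon^k$.

The two orders enter through the next lemma, proved in Appendix A.

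**Lemma 4.** *There is a constant $C_0\ge1$ such that the following hold for all $\varepsilon>0$.*

*(a) If $\mu,\nu$ have the same label marginal, $e_2(\mu)\le\varepsilon/C_0$ and $e_2(\nu)\ge\varepsilon$, then $H^2_{\rm hyb}(\mu,\nu)\ge\varepsilon^\ell/C_0$.*

*(b) If $e_1(\mu),e_2(\nu)\le\varepsilon/C_0$ and $\Gamma(\nu)\le-\varepsilon$, then $H^2(Q(\mu),Q(\nu))\ge\varepsilon^m/C_0$.*

*Proof of the upper bound in Theorem 1.* Set $\alpha=\varepsilon/(1+C_0)^2$. By Lemma 2, $r'^2\lesssim\log(n/\delta)/n$. The stated sample size therefore ensures
$$25r^2<\alpha^\ell/C_0,\qquad4r'^2<\alpha^m/C_0.$$

**Step 1.** By Lemma 2, some $f_1\in\Lambda(f_0)$ has $H_{\rm hyb}(\mu_{f_0,f^\star},\mu_{f_0,f_1})\le5r$. Lemma 4(a) gives
$$\mathcal L(f_1)\le\max\{\alpha,C_0L^\star\}.\tag{2}$$

**Step 2.** Suppose that $f\to g$ and $\mathcal L(g)\le\beta$, where $\beta\ge\alpha$. Then $\mathcal L(f)\le(1+C_0)\beta$. Otherwise, the tables from Lemma 3 would contradict Lemma 4(b) at accuracy $C_0\beta$.

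**Putting it together.** Apply Step 2 along a path of length at most two from $\hat f$ to $f_1$. This gives $\mathcal L(\hat f)\le(1+C_0)^2\max\{\alpha,C_0L^\star\}\le\varepsilon+CL^\star$. ∎

The lower bound is proved in Section 4.

### 3.2 Main Result: Optimistic and Agnostic Rates

To obtain the coefficient $1$ on $L^\star$, we replace the two orders by two moduli.

The *local modulus* $\omega_{\rm loc}(\varepsilon,L)$ is the minimum of $H^2_{\rm hyb}(\mu,\nu)$ over tables that have the same $(u,y)$ marginal and satisfy
$$e_1(\mu),e_2(\mu)\le L,\qquad\Gamma(\nu)-\Gamma(\mu)\ge\varepsilon.$$
The *global modulus* $\omega_{\rm glob}(\varepsilon,L)$ is the minimum of $H^2(Q(\mu),Q(\nu))$ over tables that satisfy
$$e_1(\mu),e_2(\nu)\le L,\qquad\Gamma(\mu)\ge\varepsilon,\qquad\Gamma(\nu)\le-\varepsilon.$$
For $\varepsilon\le1$, both are minima over nonempty compact subsets of $\mathbb R^{2c^3}$. They are nondecreasing in $\varepsilon$ and nonincreasing in $L$, and they do not involve $\mathcal X$ or $\mathcal F$. With $1/0=\infty$, put
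$$N(\varepsilon,L)=\frac d{\omega_{\rm loc}(\varepsilon,L)}+\frac{\log(1/\delta)}{\omega_{\rm glob}(\varepsilon,L)}.$$

**Theorem 2.** *For every transition and every $L\in[0,1]$,*
$$N(16\varepsilon,L)\ \lesssim\ n_\sigma(d,\varepsilon,\delta,L)\ \le\ \tilde O\big(N(\varepsilon/6,\ C_0(L+\varepsilon))\big).$$
*The upper bound is attained by prune-and-compare with $\alpha=\varepsilon/3$, which does not use $L$.*

The proof uses two relations from Section 4:
$$\omega_{\rm glob}(\varepsilon/2,L)\le\omega_{\rm loc}(\varepsilon,L),\qquad\omega_{\rm loc}(\varepsilon,\varepsilon)\lesssim\varepsilon^\ell.\tag{3}$$

*Proof of the upper bound.* Let $L^+=C_0(L+\varepsilon)$. By (3) and monotonicity, the stated sample size ensures
$$25r^2<\min\{\alpha^\ell/C_0,\ \omega_{\rm loc}(\alpha,L^+)\},\qquad4r'^2<\omega_{\rm glob}(\alpha,L^+).$$

**Step 1.** As in (2), some $f_1\in\Lambda(f_0)$ has $\mathcal L(f_1)\le L^+$.

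**Step 2.** Take offsets with respect to $f_1$. By Lemma 2, there is $f_2\in\Lambda(f_1)$ such that $\mu=\mu_{f_1,f^\star}$ and $\nu=\mu_{f_1,f_2}$ have hybrid distance at most $5r$. These tables share their $(u,y)$ marginal, and $e_1(\mu),e_2(\mu)\le L^+$. The definition of the local modulus forces
$$\mathcal L(f_2)-L^\star=\Gamma(\nu)-\Gamma(\mu)<\alpha.$$

**Step 3.** If $f\to g$ and $\mathcal L(g)\le L^+$, then $\mathcal L(f)<\mathcal L(g)+\alpha$. Otherwise, Lemma 3 would give a feasible pair for $\omega_{\rm glob}(\alpha,L^+)$ of value at most $4r'^2$. Since $L^\star+2\alpha\le L^+$, this applies to each edge on a path of length at most two from $\hat f$ to $f_2$. Hence $\mathcal L(\hat f)\le L^\star+3\alpha$. ∎

At $L=1$ the noise constraints are vacuous, and the two bounds give the same exponents.

**Corollary 1 (Agnostic Rates).** *Exactly one of the following holds.*

1. *There are tables with $Q(\mu)=Q(\nu)$ and $\Gamma(\mu)>0>\Gamma(\nu)$. In this case $n_\sigma(d,\varepsilon,\delta,1)=\infty$ for all small $\varepsilon$.*
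2. *There are rational numbers $\rho_{\rm loc}\le\rho_{\rm glob}$ such that*
$$n_\sigma(d,\varepsilon,\delta,1)=\tilde\Theta\left(\frac d{\varepsilon^{\rho_{\rm loc}}}+\frac{\log(1/\delta)}{\varepsilon^{\rho_{\rm glob}}}\right).$$

*The case and the exponents are computable from $\sigma$.*

*Proof.* If such tables exist, $\omega_{\rm glob}(\varepsilon,1)$ vanishes for small $\varepsilon$, and Theorem 2 gives the first case. Otherwise it is positive for every $\varepsilon>0$ by compactness. By (3), so is $\omega_{\rm loc}(\varepsilon,1)$.

Both functions are semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function on an interval $(0,\varepsilon_0)$ is asymptotic at zero to a positive multiple of $\varepsilon^\rho$, for some rational $\rho$ (Bochnak et al., 1998; van den Dries and Miller, 1996). Theorem 2 now gives the rate, and (3) orders the exponents.

Finally, the existence of the tables is a first-order sentence over the reals. So is the assertion $\omega\asymp\varepsilon^\rho$ for each rational $\rho$. Quantifier elimination decides these sentences, and we can enumerate $\rho$. ∎

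The learnability condition often has a simpler form. For a distribution $p$ on $\mathcal Y$, let $G(p)$ be the law of $\sigma(y)$ when the labels are drawn independently from $p$. For binary labels, identify $p$ with its mean.

**Proposition 2.**

*(a) If $G$ is injective, the second case of Corollary 1 holds.*

*(b) If $G(p)=G(p')$ for some $p,p'$ with no most likely label in common, then agnostic learning is impossible, even improperly.*

*(c) For binary labels, agnostic learning is possible if and only if $G(t)\ne G(t')$ whenever $0\le t<1/2<t'\le1$.*

The proof is in Appendix B.

## 4 Lower Bounds

We use the following forms of the methods of Assouad and Le Cam (see Yu, 1997). Appendix D gives the short proof.

**Lemma 5.** *Consider a learner that is $\varepsilon$-optimal with probability at least $1-\delta$ on each distribution below.*

*(a) Let $\mathcal D_\tau$ be indexed by $\tau\in\{0,1\}^d$. Suppose each possible output determines some $\hat\tau\in\{0,1\}^d$ and has excess risk at least $8\varepsilon\|\hat\tau-\tau\|_1/d$ under $\mathcal D_\tau$. If the bag laws of neighboring indices have $H^2\le h$, then $n\gtrsim1/h$.*

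*(b) Suppose no possible output is $\varepsilon$-optimal for both of two distributions, and their bag laws have $H^2\le h\le1$. Then $n\gtrsim\log(1/\delta)/h$.*

*Proof of the lower bound in Theorem 1.* Let $(a,b,z)$ attain $\ell$, and take $\mathcal X=\{0,\dots,d\}$. Point $0$ has mass $1-8\varepsilon$ and label $z$. Point $i\ge1$ has mass $8\varepsilon/d$ and label $a$ or $b$, according to $\tau_i$. The class consists of these $2^d$ labelings.

Flipping $\tau_i$ changes a weak label only if the bag contains $i$ and has at least $\ell$ nonzero entries. This event has probability $O(\varepsilon^\ell/d)$. Lemma 5(a) gives $n\gtrsim d/\varepsilon^\ell$.

Now use the same construction with $d=1$ and a triple attaining $m$. The weak label changes only if the bag has at least $m$ nonzero entries. Hence $H^2\lesssim\varepsilon^m$, and Lemma 5(b) gives $n\gtrsim\log(1/\delta)/\varepsilon^m$. Neither argument requires the output to lie in the class. ∎

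*Proof of the lower bound in Theorem 2.*

**The global term.** Let $\mu,\nu$ attain $\omega_{\rm glob}(2\varepsilon,L)$. Regard them as data distributions on $\mathcal X=\mathcal Y^2$, and let the class consist of the two coordinate projections. Both distributions have $L^\star\le L$, and neither projection is $\varepsilon$-optimal for both. Their bag laws are $Q(\mu)$ and $Q(\nu)$.

The two-point construction above shows that $\omega_{\rm glob}(2\varepsilon,L)\le1$ for small $\varepsilon$. Lemma 5(b) therefore gives $n\gtrsim\log(1/\delta)/\omega_{\rm glob}(2\varepsilon,L)$.

**The local term.** Let $\mu,\nu$ attain $\omega_{\rm loc}(16\varepsilon,L)$. Take $\mathcal X=[d]\times\{0,1\}\times\mathcal Y^2$. Under $\mathcal D_\tau$, draw $(i,\kappa)$ uniformly. Then draw $(u,v,y)$ from $\mu$ if $\kappa=\tau_i$, and from $\nu$ otherwise. The instance is $x=(i,\kappa,u,v)$. Define
$$f_\tau(i,\kappa,u,v)=\begin{cases}v&\text{if }\kappa=\tau_i,\\u&\text{otherwise.}\end{cases}$$
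This class has $2^d$ members, so its Natarajan dimension is at most $d$.

Conditionally on $i$, the loss of $f_{\tau'}$ under $\mathcal D_\tau$ is
$$\tfrac12\big(e_2(\mu)+e_1(\nu)\big)\ \text{ if }\tau_i'=\tau_i,\qquad\tfrac12\big(e_1(\mu)+e_2(\nu)\big)\ \text{ otherwise.}$$
The first value is at most $L$, since $e_1(\nu)=e_1(\mu)$. The second exceeds it by $(\Gamma(\nu)-\Gamma(\mu))/2\ge8\varepsilon$.

The law of the $k$ pairs $(i,\kappa)$ in a bag does not depend on $\tau$. Given these pairs, the rest of the observation has one of the laws $Q_A(\mu,\nu)$. Flipping $\tau_i$ changes $A$ only if $i$ occurs in the bag. Neighboring bag laws therefore satisfy
$$H^2\le\min\{1,k/d\}\,H^2_{\rm hyb}(\mu,\nu).$$
Lemma 5(a) gives $n\gtrsim d/\omega_{\rm loc}(16\varepsilon,L)$. ∎

*Proof of (3).* Apply the last construction with $d=1$ to a pair attaining $\omega_{\rm loc}(\varepsilon,L)$. The tables of its two classifiers under its two distributions are feasible for $\omega_{\rm glob}(\varepsilon/2,L)$. Views are functions of bags, so data processing gives the first relation.

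For the second, let $(a,b,z)$ attain $\ell$. With probability $1-2\varepsilon$, set $(u,v,y)=(z,z,z)$. Otherwise call the position active, set $u=a$, and draw $v$ uniformly from $\{a,b\}$. At an active position, $y=v$ under $\mu$, while under $\nu$ the label $y$ is the other element of $\{a,b\}$.

This pair is feasible for $\omega_{\rm loc}(\varepsilon,\varepsilon)$. Couple any two hybrids so that they have the same active positions and predictions. Their views coincide unless at least $\ell$ positions are active, which has probability $O(\varepsilon^\ell)$. ∎

## 5 Examples

**Proposition 3.** *Write $\bar d=d+\log(1/\delta)$. Up to a logarithmic factor, the following rates are optimal for both proper and improper learners.*

| Transition | Realizable | Agnostic |
|---|---|---|
| Sum of labels in $\{0,\dots,c-1\}$ | $\bar d/\varepsilon$ | $\bar d/\varepsilon^2$ |
| Maximum | $\bar d/\varepsilon^k$ | $\bar d/\varepsilon^k$ |
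| Parity of binary labels, $k$ odd | $\bar d/\varepsilon$ | $\bar d/\varepsilon^{2k}$ |
| Sum modulo 3, with $c=3$, $k=2$ | $\bar d/\varepsilon$ | not learnable |
| Signed product, $k\ge3$ | $d/\varepsilon^2+\log(1/\delta)/\varepsilon^k$ | $d/\varepsilon^{4-4/k}+\log(1/\delta)/\varepsilon^k$ |

*For the sum, $\tilde O(\bar d(L+\varepsilon)/\varepsilon^2)$ bags suffice at noise level $L$.*

The calculations are in Appendix C. The sum, parity and modular sum all change whenever a single label changes, so they all meet the strongest sensitivity condition of Wang et al. (2023). Their agnostic behavior is nevertheless entirely different. The last row shows that fractional exponents occur, and that the two exponents can remain distinct under noise.

## 6 Discussion

Learning through a symbolic function has two separate costs. The first is to decide which classifiers are interchangeable, and it grows with the dimension of the class. The second is to choose among the remaining candidates. It can be much larger as a function of $\varepsilon$, but it depends on the dimension only logarithmically.

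Several limitations remain. Our constants can be exponential in $k$, and the learning rule is not computationally efficient. At intermediate noise levels, the bounds of Theorem 2 match only after a constant rescaling of $\varepsilon$ and $L+\varepsilon$. The general agnostic lower bound concerns proper learners, as in the model of Wang et al. Improper learning does not help in the realizable setting or in our examples, but we have not determined its agnostic rate for every transition.

## References

- M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016.
- A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 1998.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
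- R. Busa-Fekete, H. Choi, T. Dick, C. Gentile and A. Muñoz Medina. Easy learning from label proportions. *NeurIPS*, 2023.
- R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren and U. Stemmer. Nearly optimal sample complexity for learning with label proportions. *ICML*, 2025.
- V. Castelli and T. Cover. On the exponential value of labeled samples. *Pattern Recognition Letters*, 1995.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- H.-Y. He and M. Li. A learnability analysis on neuro-symbolic learning. *NeurIPS*, 2025.
- G. Li, L. Chen, A. Javanmard and V. Mirrokni. Optimistic rates for learning from label proportions. *COLT*, 2024.
- R. Manhaeve, S. Dumančić, A. Kimmig, T. Demeester and L. De Raedt. DeepProbLog: neural probabilistic logic programming. *NeurIPS*, 2018.
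- E. Marconato, S. Teso, A. Vergari and A. Passerini. Not all neuro-symbolic concepts are created equal: analysis and mitigation of reasoning shortcuts. *NeurIPS*, 2023.
- B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- E. Tsamoura, K. Wang and D. Roth. Imbalances in neurosymbolic learning: characterization and mitigating strategies. *NeurIPS*, 2025.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.
- K. Wang, E. Tsamoura and D. Roth. On learning latent models with multi-instance weak supervision. *NeurIPS*, 2023. arXiv:2306.13796.
- B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 1997.
- Y. Zhang, N. Charoenphakdee, Z. Wu and M. Sugiyama. Learning from aggregate observations. *NeurIPS*, 2020.

## A Proof of Lemma 4

The hypotheses force $\varepsilon\le1$. Put $\lambda=\varepsilon/C_0$. In each part we assume that the conclusion fails and derive a contradiction for large $C_0$. Implicit constants in this appendix do not depend on $C_0$.

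### A.1 Part (a)

We use only the second prediction $v$. Let $w,w'$ be its marginals under $\mu,\nu$, and let $p$ be the common label marginal. Data processing gives
$$H(w,w')\le\sqrt{\varepsilon^\ell/C_0}.\tag{4}$$
Number the labels so that $w_1\le\dots\le w_c$, and set $z=c$. Then $w_z\ge1/c$.

**Step 1: a frequent error.** We claim that there are labels $a\ne b$ with
$$\theta:=\nu(v=a,y=b)\ge\varepsilon/(4c^3),$$
and that if $\ell\ge2$ we can also arrange $w_a\le w_b$. For $\ell=1$, the claim follows from $e_2(\nu)\ge\varepsilon$.

For $\ell\ge2$, combining (4) with $e_2(\mu)\le\lambda$ shows that $w'$ and $p$ are within total variation distance $2\varepsilon/\sqrt{C_0}$. Hence $|\mathbb E_\nu(y-v)|\le\varepsilon/2$. Since $\mathbb E_\nu|y-v|\ge\varepsilon$, it follows that $\mathbb E_\nu(y-v)_+\ge\varepsilon/4$. Therefore $\nu(y>v)\ge\varepsilon/(4c)$, and some pair $a<b$ has the required mass.

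In both cases $w'_a\ge\theta$, so (4) gives $w_a\ge\theta/4\ge2\lambda$.

**Step 2: a bag that reveals the error.** By the definition of $\ell$, there is a set $A$ of size at most $\ell$ such that $\sigma$ is not constant on $\{a,b\}^A\times\{z\}^{A^c}$. Thus $\sigma(\mathbf t)\ne\sigma(\mathbf t')$ for two vectors in this cube that differ at just one position $j$, with $t_j=a$ and $t_j'=b$.

Every other entry satisfies $w_{t_i}\ge w_a$, and at most $\ell-1$ of these entries differ from $z$. Consequently,
$$W:=\prod_{i\ne j}w_{t_i}\gtrsim\varepsilon^{\ell-1}.$$

**Step 3: a test between hybrids.** Let $E$ be the event that $(v_1,\dots,v_k)=\mathbf t$ and $s\ne\sigma(\mathbf t)$. It requires at least one wrong prediction. Since $w_{t_i}\ge w_a$ for all $i$,
$$Q_\emptyset(E)\le\sum_i\lambda\prod_{i'\ne i}w_{t_{i'}}\le k\lambda W.$$
The event occurs whenever $(v_j,y_j)=(a,b)$ and $v_i=y_i=t_i$ at all other positions. Therefore
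$$Q_{\{j\}}(E)\ge\theta\prod_{i\ne j}(w_{t_i}-\lambda)\ge2^{-k}\theta W.$$
For large $C_0$, the second bound is at least four times the first. So $H_{\rm hyb}^2\ge2^{-k}\theta W/4\gtrsim\varepsilon^\ell$, a contradiction. ∎

### A.2 Part (b)

Since $\nu(u\ne v)\ge\varepsilon$, some displayed pair $(a,b)$ with $a\ne b$ has $\nu$-mass at least $\varepsilon/c^2$. The heaviest displayed pair has mass at least $1/c^2$.

If the heaviest pair has unequal entries, put it at all $k$ positions. If it is $(z,z)$, put $(a,b)$ on a set attaining $m(a,b,z)$ and put $(z,z)$ elsewhere. In either case we obtain a pattern $(t_j,t_j')_{j\le k}$ with $\sigma(\mathbf t)\ne\sigma(\mathbf t')$. Each of its pairs has $\nu$-mass at least $\varepsilon/c^2$, and the whole pattern has probability $W\gtrsim\varepsilon^m$ under $Q(\nu)$.

Let $E$ be the event that this pattern is displayed and $s=\sigma(\mathbf t')$. Under $\nu$, given the pattern, each label differs from $t_j'$ with probability at most $c^2/C_0$. Thus $Q(\nu)(E)\ge W/2$.

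We assumed that $H^2<\varepsilon^m/C_0\le\varepsilon/C_0$. So each pair in the pattern has $\mu$-mass within a factor of four of its $\nu$-mass. Under $\mu$, the event $E$ requires some label to differ from $t_j$. Hence
$$Q(\mu)(E)\le4^kW\cdot4kc^2/C_0\le W/8.$$
It follows that $H^2\ge W/8\gtrsim\varepsilon^m$, a contradiction. ∎

## B Proof of Proposition 2

Suppose that $Q(\mu)=Q(\nu)$. Then the two tables give the same mass to each displayed pair $o$. If this mass is positive, conditioning on all positions displaying $o$ gives
$$G(\mu(\cdot\mid o))=G(\nu(\cdot\mid o)).\tag{5}$$
If $G$ is injective, then $\mu=\nu$. This proves (a).

For (b), take a one-point domain with all $c$ classifiers. The label laws $p$ and $p'$ generate the same observations, and for small $\varepsilon$ no label is $\varepsilon$-optimal for both. This also proves necessity in (c).

For sufficiency in (c), suppose that $Q(\mu)=Q(\nu)$ and $\Gamma(\mu)>0>\Gamma(\nu)$. Let $w_1,w_2$ be the masses of the displayed pairs $(0,1),(1,0)$. Let their label means be $t_1,t_2$ under $\mu$ and $t_1',t_2'$ under $\nu$. Then
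$$\Gamma(\mu)=w_1(1-2t_1)-w_2(1-2t_2),$$
and similarly for $\nu$. If one mass vanishes, or if $(t_1,t_1')=(t_2,t_2')$, then (5) equates values of $G$ on opposite sides of $1/2$. This contradicts the hypothesis.

Otherwise, condition on each pattern made of these two pairs, and average with product weights $(1-\theta,\theta)$. This gives
$$G\big(t_1+\theta(t_2-t_1)\big)=G\big(t_1'+\theta(t_2'-t_1')\big)$$
for $\theta\in[0,1]$, and hence as a polynomial identity. By unambiguity, $G$ is nonconstant. Comparing leading coefficients gives $t_2'-t_1'=\pm(t_2-t_1)\ne0$.

With the plus sign, $G$ is invariant under translation by $t_1'-t_1$. The translation must be zero, so $\Gamma(\mu)=\Gamma(\nu)$, a contradiction.

With the minus sign, $G(t)=G(\beta-t)$ for $\beta=t_1+t_1'=t_2+t_2'\in(0,2)$. The value $\beta=1$ contradicts unambiguity. Any other value equates $G(0)$ or $G(1)$ with the value of $G$ at an interior point. This is impossible, since the former are point masses and the latter is supported on the whole image of $\sigma$. ∎

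## C Proof of Proposition 3

The sum, parity and modular sum have $\ell=m=1$. The maximum has $\ell=m=k$, as one sees by taking $z$ to be the largest label. The signed product was treated in Section 2. Theorem 1 gives the realizable column, and these rates are also agnostic lower bounds.

For the agnostic upper bounds we apply Theorem 2. By (3), a lower bound on $\omega_{\rm glob}$ also bounds $\omega_{\rm loc}$. Below, $o$ denotes a displayed pair and $H=H(Q(\mu),Q(\nu))$. Any feasible pair for either modulus has $\|\mu-\nu\|_1\ge\varepsilon$.

**Sum.** Define the polynomials $\mu_o(t)=\sum_y\mu(o,y)t^y$ and $p=\sum_o\mu_o$. Define $\nu_o$ and $p'$ in the same way, and use the $\ell_1$ norm on coefficients. For polynomials of bounded degree, $\|qq'\|\asymp\|q\|\|q'\|$, by compactness and the absence of zero divisors.

The coefficients of $p^k$ give the law of $s$. In the factorization $p^k-p'^k=(p-p')\sum_ip^ip'^{k-1-i}$, the second factor has norm $k$. Thus $\|p-p'\|\lesssim H$.

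The coefficients of $\mu_op^{k-1}$ give the joint probabilities of $s$ and the event that position 1 displays $o$. Let $w=\mu(u\ne v)+\nu(u\ne v)$. For $o$ with unequal entries, (1) gives
$$\|\mu_o-\nu_o\|\lesssim\|\mu_op^{k-1}-\nu_op'^{k-1}\|+\|\nu_o\|\,\|p-p'\|\lesssim\sqrt w\,H.$$
Only such pairs contribute to the offset, so $\gamma:=\Gamma(\mu)-\Gamma(\nu)\lesssim\sqrt wH$. A feasible pair for the global modulus has $\gamma\ge2\varepsilon$ and $w\le4L+\gamma$. Therefore $\omega_{\rm glob}(\varepsilon,L)\gtrsim\varepsilon^2/(L+\varepsilon)$.

For the lower bound, take $x$ uniform on $[d]$, all binary classifiers, and binary labels with $\mathbb E[(-1)^y\mid x=i]=8\varepsilon(-1)^{\tau_i}$. Even with all labels revealed, neighboring bag laws have $H^2\lesssim\varepsilon^2/d$. Apply Lemma 5(a), and Lemma 5(b) with $d=1$.

**Parity.** Let $b_o=\sum_y(-1)^y\mu(o,y)$, so that $\Gamma(\mu)=b_{(0,1)}-b_{(1,0)}$. The observable $(-1)^s\mathbf 1\{\text{all positions display }o\}$ has mean $b_o^k$. For odd $k$ we have $|b^k-b'^k|\ge2^{1-k}|b-b'|^k$. Hence $\omega_{\rm glob}(\varepsilon,1)\gtrsim\varepsilon^{2k}$.

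In the lower bound construction for the sum, the parity has conditional bias $\pm(8\varepsilon)^k$. Neighboring bag laws then have $H^2\lesssim\varepsilon^{2k}/d$, and Lemma 5 gives the matching bound.

**Sum modulo 3.** Both $p=(\frac23,\frac16,\frac16)$ and $p'=(0,\frac12,\frac12)$ give $G=(\frac12,\frac14,\frac14)$. Apply Proposition 2(b).

**An inequality for the remaining cases.** Suppose that disjoint observable events have probabilities $q_ip^{j-1}$ under $Q(\mu)$ and $q_i'p'^{j-1}$ under $Q(\nu)$. Here $j\ge2$, $p=\sum q_i$ and $p'=\sum q_i'$. By symmetry, assume $p\ge p'$. With $\gamma=\max_i|q_i-q_i'|\le p$, we claim that
$$H^2\ge\gamma^2p^{j-2}/16\ge\gamma^j/16.\tag{6}$$
Indeed, let $\Delta=\sum_i|q_ip^{j-1}-q_i'p'^{j-1}|$. Then $\Delta\ge p^j-p'^j\ge p'(p^{j-1}-p'^{j-1})$, which implies $\gamma p^{j-1}\le2\Delta$. On the other hand, (1) gives $\Delta\le2Hp^{j/2}$.

**Maximum.** For some threshold $t$, the numbers $q_o=\mu(o,y\le t)$ and $q_o'=\nu(o,y\le t)$ have $\gamma\gtrsim\varepsilon$. Apply (6) with $j=k$ to the events that $s\le t$ and position 1 displays $o$. This gives $\omega_{\rm glob}(\varepsilon,1)\gtrsim\varepsilon^k$.

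**Signed product: upper bound.** A table is determined by three numbers for each $o$: the mass $\mu(o)$, the mass $\mu(o,y\ne0)$, and $b_o=\sum_yy\,\mu(o,y)$. For a feasible pair, one of these differs by $\gtrsim\varepsilon$.

If it is $\mu(o)$, then $H^2\gtrsim\varepsilon^2$ directly. If it is $\mu(o,y\ne0)$, the same follows from (6) with $j=2$, using the events that $y_1y_2\ne0$ and position 1 displays $o$.

Suppose instead that $|b_o-b_o'|\gtrsim\varepsilon$. The second coordinate of $\sigma_\pm$ reveals $y_1$ when no label is zero. Apply (6) with $j=k$ to the numbers $\mu(o,\pm1)$. This gives
$$H^2\gtrsim\varepsilon^2p^{k-2}\gtrsim\varepsilon^k,$$
where $p$ is the larger of the two probabilities that $y\ne0$. Thus $\omega_{\rm glob}(\varepsilon,1)\gtrsim\varepsilon^k$.

For the local modulus, we also use the observable $Z=y_1y_2\mathbf 1\{\text{positions 1 and 2 display }o\}$. Writing $\mathbb E_A$ for expectation under $Q_A$, independence gives
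$$\mathbb E_\emptyset Z-\mathbb E_{\{1\}}Z-\mathbb E_{\{2\}}Z+\mathbb E_{\{1,2\}}Z=(b_o-b_o')^2.$$
Each hybrid has $\mathbb E_AZ^2\le p^2$, so (1) implies $\varepsilon^2\lesssim pH_{\rm hyb}$. Combining the two bounds,
$$H^2_{\rm hyb}\gtrsim\max\{\varepsilon^2p^{k-2},\ \varepsilon^4/p^2\}\ge\varepsilon^{4-4/k}.$$

**Signed product: lower bound.** Set $p=\varepsilon^{2/k}$ and $\gamma=8\varepsilon/p$, which is at most $1/2$ for small $\varepsilon$. Give point $0$ mass $1-p$ and label $0$. Give each point $i\in[d]$ mass $p/d$ and a label in $\{-1,1\}$ with mean $\gamma(-1)^{\tau_i}$. The class consists of the $2^d$ Bayes classifiers. A wrong decision at $i$ costs at least $8\varepsilon/d$.

Flipping $\tau_i$ affects a bag only if $x_1,x_2\ne0$ and one of them equals $i$. If another instance is $0$, only $y_1y_2$ is revealed, and its bias is $\pm\gamma^2$. If no instance is $0$, the conditional squared Hellinger distance is $O(\gamma^2)$. Hence neighboring bag laws satisfy
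$$H^2\lesssim(p^2\gamma^4+p^k\gamma^2)/d\lesssim\varepsilon^{4-4/k}/d.$$
Lemma 5(a) gives the first term of the rate, and Theorem 1 gives the second. ∎

## D Technical Lemmas

*Proof of Lemma 1.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a family of events with growth function $\Pi$, with probability at least $1-\delta/2$, every event in the family satisfies
$$|\hat P-P|\le\xi\sqrt{\max\{P,\hat P\}},\qquad\xi^2=\frac{4\log(16\,\Pi(2n)/\delta)}n.$$
In particular, $|\sqrt{\hat P}-\sqrt P|\le\xi$.

Apply this to the events that a given view takes a given value. By Natarajan's lemma (1989), $\mathcal F$ has at most $(2nk)^dc^{2d}$ restrictions to $2nk$ points. A view involves $2k$ classifiers and takes at most $c^{3k}$ values. Thus $\log\Pi(2n)\lesssim d\log n$. For a finite class, $\Pi(2n)\le c^{3k}|\Lambda|^{2k}$. Summing over the values of the view gives $H^2\le c^{3k}\xi^2$. ∎

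*Proof of Lemma 5.* (a) Suppose that $nh\le1/4$. Then neighboring sample laws are within total variation distance $1/2$. For uniformly random $\tau$, each coordinate of $\hat\tau$ is therefore wrong with probability at least $1/4$. So for some $\tau$, the fraction of wrong coordinates exceeds $1/8$ with probability at least $1/7>\delta$. On that event the excess risk exceeds $\varepsilon$.

(b) The two failure probabilities sum to at least one minus the total variation distance between the sample laws. This is at least $\frac12(1-h/2)^{2n}\ge\frac12e^{-2nh}$. Hence $n\ge\log(1/(4\delta))/(2h)$, and the claim follows from $\delta\le1/8$. ∎
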